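\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{EX}[THM]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Vect}{\mathbf{Vect}}

\title{The limits of coalgebraic representability:\\ Contextuality and optimal feature dimension}
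\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma\v sulovi\'c has proposed to model the structured data sets of categorical deep learning as coalgebras for a functor $F:\Set\to\Set$, and has given conditions under which they embed, uniformly and equivariantly, into feature spaces. We determine how far this can go. Our first main result is that, for finitary $F$, the conditions can be met if and only if $F$ is \emph{noncontextual}: every compatible family of marginals of type $F$ has a joint extension with the same symmetries. A functor that preserves preimages passes this test if and only if it preserves pullbacks. In particular, graphs and Markov chains have no such embedding in any dimension, and for Markov chains the equivariance error is already maximal on three states. Our second main result is a sharp bound on the dimension. If a finitary type has an embedding at all, then $2^{n-1}$ features suffice for $n$ samples, and for one explicit type every feature functor needs that many, for every~$n$.

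\medskip\noindent
\textbf{Key Words and Phrases:} categorical deep learning, coalgebra, equivariant embedding, marginal problem, distributive law
\end{abstract}

\section{Introduction}

Categorical deep learning replaces the group actions of geometric deep learning by more general structures, so that equivariant maps become homomorphisms~\cite{CDL}. In the coalgebraic version of this program, due to Ma\v sulovi\'c~\cite{Mas}, a sample space is a map $A\to F(A)$. The functor $F$ may describe group actions, automata, graphs or Markov chains. Since networks operate on vectors, one first has to move such a structure into a feature space.

Two results of \cite{Mas} address this step. Theorem~3.5 there gives, for every $F$, a non-constant functor from $F$-coalgebras to coalgebras in $\Vect$. Proposition~3.6 gives more: it equips the feature space with a structure of the \emph{original} type $F$, so that the map from samples to features is equivariant. Its hypotheses are presented as routine conversions between data formats, and are verified for $F(X)=X^S$ with $S$ finite. We show that they are a strong restriction on $F$, and we identify the restriction.

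It comes from the marginal problem. Probability distributions that agree on overlaps need not have a joint distribution~\cite{Vor}. Abramsky and Brandenburger~\cite{AB} identified this phenomenon with contextuality in quantum theory, and showed that it disappears when negative probabilities are allowed. (See~\cite{Fritz} for a recent functorial treatment of measurements.) A feature space allows negative combinations of states. We show that an equivariant embedding turns a signed solution of a marginal problem into a true one, and that this is the only obstruction to embedding.

The closest earlier negative results concern distributive laws. They begin with Plotkin's counterexample~\cite{VW} and were extended by Klin and Salamanca~\cite{KS} and by Zwart and Marsden~\cite{ZM}, whose Section~5 treats abelian groups. From them we take the method of following one element along several maps. Those theorems exclude laws between two functors that both carry a unit or a monad structure. Here $F$ is a bare functor, the feature space is ours to choose, and the criterion is necessary and sufficient. A related link between subtraction and filling conditions is classical for simplicial objects~\cite{May,CKP}.

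In Section~\ref{sec.marg} we define noncontextual functors. Examples show that the definition can neither do without its symmetry clause nor be restricted to a bounded number of variables.

Section~\ref{sec.rep} contains the first main result, the characterization of the finitary functors to which \cite[Proposition~3.6]{Mas} applies. It also covers all preimage-preserving functors, and all functors if only finite sample spaces are considered. The negative half holds even if the features depend on the coalgebra structure and the transitions between them are nonlinear.

Finally, in Section~\ref{sec.dim} we prove that the dimension $2^{n-1}$ delivered by our construction cannot be lowered, even by one. Consequently the one-hot encoding of \cite[Example~3.7]{Mas} does not serve all the types that can be embedded.

\section{Coalgebras and marginals}\label{sec.marg}

An \emph{$F$-coalgebra} is a pair $\calA=(A,\alpha)$ with $\alpha:A\to F(A)$, and a \emph{homomorphism} (or \emph{equivariant map}) $f:(A,\alpha)\to(B,\beta)$ satisfies $\beta\circ f=F(f)\circ\alpha$. They form the category $\Set_F$, and $\Vect_E$ is defined likewise. Vector spaces are real, and $U_0:\Vect\to\Set$ is the forgetful functor, which we often suppress. We write $\ZZ[X]$ and $\RR[X]$ for the free abelian group and the free vector space with basis $\{[x]:x\in X\}$, and $\hat x:1\to X$ for the map with value $x$. We always assume $F(1)\ne\emptyset$, which excludes only the empty functor.

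A functor is \emph{finitary} if it preserves filtered colimits. Finitary functors are closed under composition, and a natural transformation out of one, given on finite sets, extends uniquely to all sets.

An element $s\in F(X)$ \emph{lives on} $S\subseteq X$ if it is in the image of $F(S)\to F(X)$. The functor \emph{preserves preimages} if it preserves pullbacks along injections. Such a functor preserves injections; if $F(f)(s)$ lives on $S$ then $s$ lives on $f^{-1}(S)$; and an element that lives on two subsets lives on their intersection. Examples are the powerset functor $\calP$, its finite version, the bag functor and the functor $\calD$ of finitely supported probability distributions. The coalgebras of $\calP$ are directed graphs, and those of $\calD$ are Markov chains.

Fix a nonempty set $K$. A map $u:J\to I$ of finite sets induces $K^u:K^I\to K^J$. For $s\in F(K^I)$ put $s\cdot u=F(K^u)(s)$, so that $(s\cdot u)\cdot v=s\cdot(uv)$. If $u$ is an inclusion we write $s|_J$ and call it a \emph{marginal} of $s$.

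\begin{DEF}
Let $I$ be a nonempty finite set. A \emph{marginal problem} for $F$ over $K$ is a family $s_J\in F(K^J)$, indexed by the proper subsets $J\subsetneq I$, such that $s_J|_{J'}=s_{J'}$ for $J'\subseteq J$. A permutation $g$ of $I$ is a \emph{symmetry} of the problem if $s_{g(J)}\cdot g_J=s_J$ for all $J$, where $g_J:J\to g(J)$ is the restriction of $g$.

A \emph{solution} is an $s\in F(K^I)$ with $s|_J=s_J$ for all $J\subsetneq I$. It is \emph{symmetric} if $s\cdot g=s$ for every symmetry $g$. We call $F$ \emph{noncontextual over $K$} if every marginal problem over $K$ has a symmetric solution, and \emph{noncontextual} if this holds for all nonempty $K$.
\end{DEF}

\begin{EX}\label{ex.triangle}
Let $s\in F(X)$ and let $f,g:X\to K$ satisfy $F(f)(s)=F(g)(s)=v$. The \emph{triangle} of $(s,f,g)$ is the marginal problem on $I=\{1,2,3\}$ given by
$$
s_{12}=F\langle f,g\rangle(s),\qquad s_{13}=s_{23}=F\langle\id,\id\rangle(v).
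$$
Take $F=\calD$, let $s$ be uniform on $2=\{0,1\}$, let $f=\id$ and let $g$ be the swap. A solution would consist of three random bits with $y_1=y_3=y_2$ and $y_1\ne y_2$. This familiar contradiction shows that $\calD$ is contextual. It applies to $\calP$ as well.
\end{EX}

The following is an inclusion--exclusion form of the fact that signed solutions always exist (compare~\cite{AB}).

\begin{LEM}\label{lem.formal}
For every marginal problem $(s_J)$ for a functor $G$ there is a $\xi\in\ZZ[G(K^I)]$ such that $\xi|_J=[s_J]$ for all $J\subsetneq I$, and $\xi\cdot g=\xi$ for every symmetry $g$. Consequently, every functor that factors through abelian groups is noncontextual.
\end{LEM}
\begin{proof}
Fix $o\in K$, let $j_J:K^J\to K^I$ fill the missing coordinates with $o$, and put
$$
\xi=-\sum_{J\subsetneq I}(-1)^{|I\setminus J|}\,[G(j_J)(s_J)].
$$
A symmetry permutes the terms. For $L\subsetneq I$, the marginal of $G(j_J)(s_J)$ on $L$ depends only on $M=J\cap L$, and it equals $s_L$ if $M=L$. Since $I\setminus L\ne\emptyset$, the signs $(-1)^{|I\setminus J|}$ sum to zero over all $J\subseteq I$ with $J\cap L=M$. The only such $J$ missing from $\xi$ is $J=I$, which has $M=L$ and sign $+1$. Hence $\xi|_L=[s_L]$. If $G$ takes values in abelian groups, evaluate the formal sum $\xi$ in $G(K^I)$.
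\end{proof}

\begin{EX}\label{ex.monoid}
Let $M$ be a commutative monoid, and let $F(X)$ consist of the finitely supported maps $X\to M$, with $F(f)$ summing over fibers. Its coalgebras are $M$-weighted graphs. Then $F$ is noncontextual if and only if $M$ is a group.

One direction is Lemma~\ref{lem.formal}. For the other, give both points of $2$ the weight $m$, and let $w$ solve the triangle of this element, the identity and the swap. The weights of the points with $y_1\ne y_3$ add up to $0$, so each is invertible. The same holds for the points with $y_2\ne y_3$. Hence $m=w(010)+w(011)$ is invertible.
\end{EX}

\begin{EX}
The symmetry clause is not redundant. Let $F(X)$ be the free group on $X$. Every marginal problem on $I=\{1,\dots,n\}$ has a solution, by Moore's argument for simplicial groups~\cite{May}. Namely, let $P_k$ be the endomorphism of $F(K^I)$ that overwrites coordinate $k$ by $o$, and let $t_k=F(j_{I\setminus\{k\}})(s_{I\setminus\{k\}})$, so that $P_kt_k=t_k$ and $P_lt_k=P_kt_l$. Put $w_0=1$ and $w_k=w_{k-1}(P_kw_{k-1})^{-1}t_k$. By induction $P_lw_k=t_l$ for $l\le k$, so $w_n$ is a solution.

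Now let $c\in F(2\times2)$ be the commutator of $(00)(01)^{-1}$ and $(00)(10)^{-1}$. Both its marginals are trivial. Placing $c$ on each ordered pair $(i,i+1)$ in $I=\ZZ/3$ gives a marginal problem with cyclic symmetry. A reduced word fixed by this symmetry uses only the letters $000$ and $111$, so it does not have $c$ as a marginal.
\end{EX}

\begin{EX}
No bound on $|I|$ is sufficient. Fix $n\ge2$. A map $x:X\to2^{n+1}$ has $n+1$ \emph{faces} $X\to2^n$, each obtained by deleting one coordinate. Let $F(X)$ consist of those sets $s$ of maps $X\to2^n$ that do not contain all the faces of any $x$, and put $F(f)(s)=\{a:a\circ f\in s\}$.

Given a marginal problem, let $s$ be the set of all maps $a\circ p_J$ with $a\in s_J$, where $p_J:K^I\to K^J$ is the projection. This set is symmetric. It has the right marginals, because a map that factors through $p_J$ and $p_L$ factors through $p_{J\cap L}$. Suppose that $|I|\le n$ and that $s$ contains all the faces of $x$. Each face ignores some coordinate in $I$, so two of them ignore the same coordinate $i$. Then $x$ ignores $i$, contradicting $s_{I\setminus\{i\}}\in F(K^{I\setminus\{i\}})$. So $s$ is a symmetric solution.

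For $|I|=n+1$ and $K=2$, order $I$, let $s_J$ consist of the induced bijection $2^J\to2^n$ when $|J|=n$, and let $s_J=\emptyset$ otherwise. This is a marginal problem, and a solution would contain all the faces of $\id_{2^I}$. The finitary functor that agrees with $F$ on finite sets behaves in the same way over finite $K$.
\end{EX}

\section{Representability}\label{sec.rep}

We first give a name to the hypotheses of \cite[Proposition~3.6]{Mas}. As their purpose is to produce embeddings, we require $\eta$ to be injective.

\begin{DEF}
An \emph{embedding scheme} for $F$ consists of functors $V:\Set\to\Vect$, $U:\Vect\to\Set$, $E:\Vect\to\Vect$ and natural transformations $\eta:\ID\Rightarrow UV$, $\lambda:VF\Rightarrow EV$, $\kappa:UE\Rightarrow FU$ such that each $\eta_X$ is injective and
\begin{equation}\label{eq.scheme}
F\eta=\kappa V\circ U\lambda\circ\eta F.
\end{equation}
\end{DEF}

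That proposition states that $V$ and $U$ then lift to $V^*:\Set_F\to\Vect_E$ and $U^*:\Vect_E\to\Set_F$, and that each $\eta_A$ is a homomorphism $(A,\alpha)\to U^*V^*(A,\alpha)$. The difficulty lies in returning to the type $F$. The functor $V^*$ alone is never a problem, as the standard argument with group-like elements shows.

\begin{EX}
For any $F$ let $E(W)=(W\otimes W)\oplus\RR\oplus\RR[F(W)]$. Send $(A,\alpha)$ to $\RR[A]$ with the linear structure map $[a]\mapsto([a]\otimes[a],1,[F(\iota)(\alpha(a))])$, where $\iota(a)=[a]$. The first two components force a homomorphism to take basis vectors to basis vectors. The third says that the resulting map of bases is equivariant. So $\Set_F$ is even a full subcategory of $\Vect_E$.
\end{EX}

Our negative results apply to a much weaker notion than that of an embedding scheme.

\begin{DEF}
A \emph{linearization} of $\Set_F$ is a functor $R:\Set_F\to\Set_F$ together with maps $m_\calA$ from $\ZZ[A]$ to the carrier of $R(\calA)$, natural in $\calA=(A,\alpha)$. We write $\omega$ for the structure map of $R(\calA)$ and put $e(a)=m_\calA([a])$. The linearization is \emph{exact} if each $e:\calA\to R(\calA)$ is an injective homomorphism.

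A \emph{vector embedding} is a functor $R:\Set_F\to\Set_F$ with natural injective homomorphisms $e:\calA\to R(\calA)$, such that each carrier of $R(\calA)$ is a vector space and each $R(f)$ is linear. It is \emph{over} $V:\Set\to\Vect$ if $R(A,\alpha)$ has carrier $V(A)$, $R(f)=V(f)$, and the maps $e$ come from a natural transformation $\ID\Rightarrow U_0V$.
\end{DEF}

A vector embedding gives an exact linearization, with $m(\sum n_a[a])=\sum n_ae(a)$. So does an embedding scheme, whatever $U$ is. Take $R=U^*V^*$ and
$$
m\Big(\sum n_a[a]\Big)=U\Big(\sum n_aV(\hat a)\Big)(\eta_1(*)).
$$
This is natural because composition of linear maps is bilinear, and $m([a])=\eta_A(a)$.

\begin{LEM}\label{lem.decoder}
An exact linearization of $\Set_F$ yields a functor $T:\Set\to\Set$, an injective natural transformation $\eta:\ID\Rightarrow T$, and natural maps $\mu_X:\ZZ[F(X)]\to FT(X)$ such that
\begin{equation}\label{eq.decoder}
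\mu_X([s])=F(\eta_X)(s)\quad\text{for all }s\in F(X).
\end{equation}
For a vector embedding over $V$ we have $T(X)=V(X+F(X))$, and $\eta_X$ is the restriction of $e$ to $X$.
\end{LEM}
\begin{proof}
Fix $s_0\in F(1)$ and let $i:X\to X+F(X)$ be the inclusion. Let $\calA(X)$ be the coalgebra on $X+F(X)$ with $\alpha(x)=F(i\hat x)(s_0)$ for $x\in X$, and $\alpha(s)=F(i)(s)$ for $s\in F(X)$. For every $f:X\to Y$ the map $f+F(f)$ is a homomorphism, so $\calA$ is a functor $\Set\to\Set_F$. Let $T(X)$ be the carrier of $R(\calA(X))$, let $\eta_X=e\circ i$, and let $\mu_X$ be the restriction of $\omega\circ m$ to $\ZZ[F(X)]$. Then $\mu_X([s])=\omega(e(s))=F(e)(\alpha(s))=F(\eta_X)(s)$.
\end{proof}

\begin{LEM}\label{lem.transfer}
Let $G$, $F$, $T$ be functors, let $\mu_X:\ZZ[G(X)]\to FT(X)$ be natural, and let $(s_J)$ be a marginal problem for $G$ over $K$. Given a map $\rho:T(K)\to K'$, define $\rho_J:T(K^J)\to(K')^J$ by $\rho_J(t)=\big(\rho(T(p_i)(t))\big)_{i\in J}$, where the $p_i$ are the projections. Then there is a $w\in F((K')^I)$, fixed by the symmetries of $(s_J)$, with
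$$
w|_J=F(\rho_J)(\mu([s_J]))\quad\text{for all }J\subsetneq I.
$$
\end{LEM}
\begin{proof}
For $u:J\to I$ we have $(K')^u\circ\rho_I=\rho_J\circ T(K^u)$. Take $\xi$ from Lemma~\ref{lem.formal} and put $w=F(\rho_I)(\mu(\xi))$. Then $w\cdot u=F(\rho_J)(\mu(\xi\cdot u))$. Apply this to inclusions and to symmetries.
\end{proof}

\begin{PROP}\label{prop.nec}
If $\Set_F$ has an exact linearization, then $F$ is noncontextual.
\end{PROP}
\begin{proof}
Take $T$, $\eta$, $\mu$ from Lemma~\ref{lem.decoder}. Apply Lemma~\ref{lem.transfer} with $G=F$ and a left inverse $\rho:T(K)\to K$ of $\eta_K$. Naturality of $\eta$ gives $\rho_J\circ\eta_{K^J}=\id$, so $w|_J=s_J$ by \eqref{eq.decoder}.
\end{proof}

For the converse we need a feature space on which maps of samples act by rearranging coordinates. Let $\Sigma=\{1,-1\}$. For $K\supseteq\Sigma$ let $B_K(X)$ be the set of functions $\phi:\Sigma^X\to K$ that depend on finitely many coordinates, and put $(B_K(f)\phi)(z)=\phi(z\circ f)$. This is a finitary functor, and $b(x)(z)=z(x)$ defines an injective natural transformation $b:\ID\Rightarrow B_K$.

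\begin{LEM}\label{lem.retract}
Let $F$ be finitary and noncontextual over $K\supseteq\Sigma$. Let $T$ be finitary, and let $\eta:\ID\Rightarrow T$ be injective. Then there is a natural transformation $d:TFB_K\Rightarrow FB_K$ with $d\circ\eta FB_K=\id$.
\end{LEM}
\begin{proof}
Consider the presheaves $N(I)=F(K^I)$ and $P(I)=T(N(I))$ on (a skeleton of) the category of finite sets. For finite $X$ we have $FB_K(X)=N(\Sigma^X)$, naturally in $X$. Since $TFB_K$ and $FB_K$ are finitary, it suffices to find a natural left inverse of $\eta N:N\Rightarrow P$.

Consider pairs $(P',d)$, where $P'$ is a subpresheaf of $P$ containing $P(\emptyset)$ and the image of $\eta N$, and $d:P'\Rightarrow N$ is a natural left inverse of $\eta N$. Such a pair exists. Indeed, no nonempty set maps to $\emptyset$, so we may take the image of $\eta N$ on nonempty sets and any left inverse of $\eta_{N(\emptyset)}$ on $\emptyset$. By Zorn's lemma there is a maximal pair. Suppose that $P'\ne P$, and choose $h\in P(I)\setminus P'(I)$ with $|I|$ minimal. Then $I\ne\emptyset$.

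The elements $s_J=d(h|_J)$, $J\subsetneq I$, form a marginal problem, and every permutation $g$ with $h\cdot g=h$ is a symmetry of it. Let $s$ be a symmetric solution. We show that
\begin{equation}\label{eq.extend}
d(h\cdot u)=s\cdot u\qquad(u:L\to I)
\end{equation}
extends $d$ consistently. The argument is the Eilenberg--Zilber lemma in the presence of automorphisms (compare~\cite{BM}).

If $u$ is not onto, it factors through some $J\subsetneq I$. Then $h\cdot u\in P'(L)$, and \eqref{eq.extend} already holds because $s|_J=s_J$. If $u$ is onto, then $h=(h\cdot u)\cdot j$ for any section $j$ of $u$, so $h\cdot u\notin P'(L)$.

It remains to consider surjections $u,v:L\to I$ with $h\cdot u=h\cdot v$. For each section $j$ of $u$ we have $h=h\cdot(vj)$. Hence $vj$ is onto, and so it is a permutation. If $u(l)=u(l')$, choose sections $j$ and $j'$ that take the values $l$ and $l'$ at this point and agree elsewhere. Two permutations cannot differ at exactly one point, so $v(l)=v(l')$. Therefore $v=gu$ for $g=vj$. Since $h\cdot g=h$, we get $s\cdot v=(s\cdot g)\cdot u=s\cdot u$.

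Thus $d$ extends naturally to the subpresheaf generated by $P'$ and $h$, contradicting maximality.
\end{proof}

Let $H(X)\subseteq B_\RR(X)$ be the vector space of \emph{odd} functions, those with $\phi(-z)=-\phi(z)$. This is a finitary functor $\Set\to\Vect$, it contains each $b(x)$, and $\dim H(X)=2^{|X|-1}$ for finite nonempty~$X$.

\begin{THM}\label{thm.main}
For a finitary functor $F$ the following are equivalent:
\begin{enumerate}
\item[(a)] $F$ has an embedding scheme;
\item[(b)] $\Set_F$ has a vector embedding;
\item[(c)] $\Set_F$ has a vector embedding over $H$;
\item[(d)] $F$ is noncontextual;
\item[(e)] $F$ is noncontextual over a two-element set.
\end{enumerate}
\end{THM}
\begin{proof}
Both (a) and (b) imply (d) by Proposition~\ref{prop.nec}. The implications (c)$\Rightarrow$(b) and (d)$\Rightarrow$(e) are trivial.

(e)$\Rightarrow$(a). Put $V=\RR[-]$, $U=B_\Sigma U_0$, $T=UV$ and $\eta(x)=b([x])$. Take $d$ from Lemma~\ref{lem.retract} with $K=\Sigma$, and let
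$$
E=VFU,\qquad\lambda=VF\eta,\qquad\kappa=dU_0:UE=TFU\Rightarrow FU.
$$
Then $\kappa\circ\eta FU=\id$, and naturality of $\eta$ gives
\begin{equation}\label{eq.check}
\kappa V\circ U\lambda\circ\eta F=\kappa V\circ TF\eta\circ\eta F=\kappa V\circ\eta FUV\circ F\eta=F\eta.
\end{equation}

(d)$\Rightarrow$(c). Take $d$ from Lemma~\ref{lem.retract} with $K=\RR$, $T=H$ and $\eta=b$. Let $\pi:B_\RR\Rightarrow H$ take a function to its odd part, so that $\pi\circ b=b$. Put
$$
\tau=F\pi\circ d\circ HFb:HF\Rightarrow FH.
$$
Then $\tau\circ bF=F\pi\circ d\circ bFB_\RR\circ Fb=Fb$. Since $\tau$ is natural, $R(A,\alpha)=(H(A),\tau_A\circ H(\alpha))$ is a functor. Each $b_A$ is a homomorphism, because $\tau_A\circ H(\alpha)\circ b_A=\tau_A\circ b_{F(A)}\circ\alpha=F(b_A)\circ\alpha$.
\end{proof}

For instance, by Example~\ref{ex.monoid}, weighted graphs can be embedded exactly when the weights form a group. If we care only about finite sample spaces, the assumption on $F$ can be dropped.

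\begin{COR}
Let $F$ be arbitrary. A vector embedding defined on the finite $F$-coalgebras exists if and only if $F$ is noncontextual over a two-element set.
\end{COR}
\begin{proof}
There is a finitary functor $F'$ with a natural transformation $F'\Rightarrow F$ that is bijective on finite sets. If $F$ is noncontextual over $2$, so is $F'$. Apply Theorem~\ref{thm.main} to $F'$ and compose the structure maps with $F'\Rightarrow F$.

Conversely, given a marginal problem over $2$, let $G\subseteq F$ be the subfunctor generated by its finitely many members. For finite $X$, the set $X+G(X)$ is a finite subcoalgebra of $\calA(X)$. Using it in Lemma~\ref{lem.decoder} gives $T$, $\eta$ and $\mu_X:\ZZ[G(X)]\to FT(X)$ for finite $X$. This is all that the proof of Proposition~\ref{prop.nec} needs.
\end{proof}

For most types of systems in common use the criterion takes a simpler form.

\begin{THM}\label{thm.pullback}
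Let $F$ preserve preimages; it need not be finitary. Then each of the conditions (a), (b), (d) of Theorem~\ref{thm.main} holds if and only if $F$ preserves pullbacks. In that case there is an embedding scheme with $V=\RR[-]$ and $U=U_0$.
\end{THM}
\begin{proof}
Again (a) and (b) imply (d). Assume (d).

\medskip
Claim~1. If $f,g:X\to K$ and $F(f)(s)=F(g)(s)$, then $s$ lives on $\{x:f(x)=g(x)\}$.

Proof. We may assume $K\ne\emptyset$. A solution of the triangle of $(s,f,g)$ lives on $\{y_1=y_3\}$ and on $\{y_2=y_3\}$, hence on $\{y_1=y_2\}$. So $F\langle f,g\rangle(s)$ lives on the diagonal, and $s$ lives on its preimage.~$\dashv$

\medskip
Claim~2. Let $X,Y\ne\emptyset$. If $s\in F(X)$ and $t\in F(Y)$ have the same image in $F(1)$, then they are the projections of some element of $F(X\times Y)$.

Proof. Their images in $F(X+Y)$ form a marginal problem over $K=X+Y$ with $|I|=2$. Push a solution along the product of retractions $K\to X$ and $K\to Y$.~$\dashv$

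\medskip
Let $P\subseteq X\times Y$ be the pullback of $f:X\to Z$ and $g:Y\to Z$. If $X$ or $Y$ is empty, this is a pullback along an injection. Otherwise, let $F(f)(s)=F(g)(t)$. The element given by Claim~2 lives on $P$ by Claim~1. For uniqueness, let $w,w'\in F(X\times Y)$ have the same projections. By Claim~2 they are the projections of an element of $F((X\times Y)^2)$. By Claim~1, applied to the two $X$-coordinates and to the two $Y$-coordinates, this element lives on the diagonal. So $w=w'$. As $F(P)\to F(X\times Y)$ is injective, $F$ preserves the pullback.

Conversely, let $F$ preserve pullbacks. For $c\in F(1)$ let $F_c(X)$ be the fiber of $F(X)\to F(1)$ over $c$. The functor $F_c$ preserves finite products. Hence it takes vector spaces to vector spaces and linear maps to linear maps. Choose a map $r:\RR[F(1)]\to F(1)$ with $r([c])=c$. For a vector space $W$ and $\xi=\sum\xi_s[s]\in\RR[F(W)]$, let $c$ be the value of $r$ on the image of $\xi$ in $\RR[F(1)]$, and put
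$$
\kappa_W(\xi)=\sum_{s\in F_c(W)}\xi_s\,s\ \in F_c(W).
$$
This is natural in $W$, and $\kappa_W([s])=s$. With $\eta(x)=[x]$, $E=VFU_0$ and $\lambda=VF\eta$, the computation \eqref{eq.check} applies. So (a) holds, and $U^*V^*$ is a vector embedding.
\end{proof}

Thus automata, lists and ordered trees can be embedded, whereas sets, bags and distributions of successors cannot. One might hope to recover the probabilistic case by tolerating a small equivariance error. This is not possible either. Let $\calC$ be the Markov chain with two absorbing states $c_0$, $c_1$ and a state $a$ that moves to each of them with probability $1/2$.

\begin{THM}\label{thm.coin}
Take any linearization of $\Set_\calD$, not assumed exact, with $e(c_0)\ne e(c_1)$. Then in $R(\calC)$ the state $e(a)$ moves to $\{e(c_0),e(c_1)\}$ with probability $0$. In other words, the total variation distance between $\omega(e(a))$ and $\calD(e)(\alpha(a))$ is $1$.
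\end{THM}
\begin{proof}
Let $G(X)$ be the set of subsets of $X$ with one or two elements. Let $\calC(X)$ be the chain on $G(X)$ in which $S$ moves to $\{x\}$ for a uniformly chosen $x\in S$. This is functorial in $X$, and $\calC(2)=\calC$. Let $T(X)$ be the carrier of $R(\calC(X))$, and let $\mu=\omega\circ m$.

Let $\sigma$ be the swap of $2$. Apply Lemma~\ref{lem.transfer} to the triangle of $(a,\id,\sigma)$ for $G$, with $\rho=\id_{T(2)}$. If $t$ has law $\omega(e(a))$, we obtain a random triple $(t_1,t_2,t_3)$ in which $(t_1,t_3)$ and $(t_2,t_3)$ are distributed as $(t,t)$, while $(t_1,t_2)$ is distributed as $(t,T(\sigma)(t))$. Hence $T(\sigma)(t)=t$ almost surely. But $T(\sigma)$ exchanges the distinct states $e(c_0)$ and $e(c_1)$.
\end{proof}

The usual linear model of a Markov chain agrees with this: its transition matrix sends $e(a)$ deterministically to the midpoint of $e(c_0)$ and $e(c_1)$.

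\section{The Optimal Dimension of the Feature Space}\label{sec.dim}

Theorem~\ref{thm.pullback} uses $n$ features for $n$ samples, while Theorem~\ref{thm.main} uses $2^{n-1}$. In this section we construct a type that needs all of them.

The space $H(X)$ has a basis consisting of the monomials $\chi_S=\prod_{x\in S}b(x)$, where $S\subseteq X$ has odd finite size. Since $b(x)^2=1$, each $H(f)$ takes basis vectors to basis vectors. Let $L(X)\subseteq H(X)$ be the span of the $b(x)$, so that $L(X)\cong\RR[X]$. Let $Q=H/L$, with quotient map $q:H\Rightarrow Q$, and note that $Q(1)=0$. Define
$$
F_*(X)=\big\{(u,v,p)\in Q(X)\times L(X)\times(H(X)\otimes L(X)):(q\otimes\id)(p)=u\otimes v\big\},
$$
with maps acting componentwise. This functor is finitary, because filtered colimits commute with quotients, tensor products and finite limits.

The idea is as follows. The triples $(u,0,0)$ and $(0,v,0)$ always belong to $F_*(X)$, but a triple containing both $u$ and a nonzero $v$ has to exhibit a preimage of $u$ under $q$. An embedding combines states naturally, so it has to choose such preimages naturally. Only a large feature space has room for that.

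\begin{THM}\label{thm.dim}
The category $\Set_{F_*}$ has a vector embedding over $H$. If it has a vector embedding over $V$, then
$$
\dim V(X)\ge2^{|X|-1}\quad\text{for every finite nonempty set }X.
$$
\end{THM}
\begin{proof}
The first assertion follows from Theorem~\ref{thm.main} and the next claim.

\medskip
Claim~1. $F_*$ is noncontextual.

Proof. Let $(u_J,v_J,p_J)$ be a marginal problem with symmetry group $\Gamma$. By Lemma~\ref{lem.formal}, the problems $(u_J)$ and $(v_J)$ have $\Gamma$-invariant solutions $u$ and $v$. Choose $p'$ with $(q\otimes\id)(p')=u\otimes v$. The differences $p_J-p'|_J$ form a marginal problem for the functor $\ker(q\otimes\id)$, which has a solution $p''$ by the same lemma. Let $p$ be the average of $p'+p''$ over $\Gamma$. Then $(u,v,p)$ is a symmetric solution.~$\dashv$

\medskip
Now fix a vector embedding over $V$, and take $T$, $\eta$, $\mu$ from Lemma~\ref{lem.decoder}. For the rest of the proof $X$ ranges over finite sets with a base point, and ``natural in $X$'' refers to maps that preserve base points.

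\medskip
Claim~2. There are maps $\sigma_X:Q(X)\to H(V(X))$, natural in $X$ but not necessarily linear, with $\sigma_X(0)=0$ and $q\circ\sigma_X=Q(e_X)$.

Proof. Put $X'=X+\{y,y'\}$ and $v=b(y)-b(y')$. Given $u\in Q(X)$, regard it as an element of $Q(X')$, and let
$$
\xi=[(u,0,0)]-[(0,0,0)]+[(0,v,0)],\qquad\mu_{X'}(\xi)=(\tilde u,\tilde v,p)\in F_*(T(X')).
$$
We follow $\xi$ along two maps.

First, let $c:X'\to1+\{y,y'\}$ collapse $X$ to a point. Since $Q(1)=0$, it takes $\xi$ to $[(0,v,0)]$. By \eqref{eq.decoder}, $LT(c)(\tilde v)=b(\eta(y))-b(\eta(y'))$. Let $\ell_X:L(T(X'))\to\RR$ be the linear functional that applies $LT(c)$ and then reads the coefficient of $b(\eta(y))$. Since $\eta$ is injective,
$$
\ell_X(\tilde v)=1.
$$

Second, let $c':X'\to X$ fix $X$ and send $y,y'$ to the base point. It takes $\xi$ to $[(u,0,0)]$, so $QT(c')(\tilde u)=Q(\eta_X)(u)$. Let $r:X+F_*(X)\to X$ fix $X$ and send everything else to the base point. Then $V(r)\circ\eta_X=e_X$. So the map $k_X=V(r)\circ T(c'):T(X')\to V(X)$ satisfies
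$$
Q(k_X)(\tilde u)=Q(e_X)(u).
$$

Define $\sigma_X(u)=(H(k_X)\otimes\ell_X)(p)$. From $(q\otimes\id)(p)=\tilde u\otimes\tilde v$ we get
$$
q(\sigma_X(u))=\ell_X(\tilde v)\,Q(k_X)(\tilde u)=Q(e_X)(u).
$$
If $u=0$, then $\xi=[(0,v,0)]$, and $p=0$ by \eqref{eq.decoder}. Finally, let $f:X\to Y$ preserve base points, and put $f'=f+\id$. Then $f'$ takes the element $\xi$ of $u$ to that of $Q(f)(u)$. Moreover $\ell_Y\circ LT(f')=\ell_X$ and $k_Y\circ T(f')=V(f)\circ k_X$. Together with the naturality of $\mu$, this shows that $\sigma$ is natural.~$\dashv$

\medskip
Claim~3. There are linear maps $\theta_X:H(X)\to V(X)$, natural in $X$, with $\theta_X(b(x))=e_X(x)$.

Proof. Let $\varepsilon:L(V(X))\to V(X)$ be the linear map with $\varepsilon(b(w))=w$. By Claim~2, $H(e_X)(\chi_S)-\sigma_X(q(\chi_S))$ lies in $\ker q=L(V(X))$. Define $\theta_X$ on the basis by
$$
\theta_X(\chi_S)=\varepsilon\big(H(e_X)(\chi_S)-\sigma_X(q(\chi_S))\big).
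$$
The map $\varepsilon$ is natural because each $V(f)$ is linear. Since $H(f)$ takes basis vectors to basis vectors, $\theta$ is natural as well. For $S=\{x\}$ we have $q(\chi_S)=0$, so $\theta_X(b(x))=\varepsilon(b(e_X(x)))=e_X(x)$.~$\dashv$

\medskip
Claim~4. Each $\theta_X$ is injective.

Proof. Consider first $\Sigma=\{1,-1\}$ with base point $1$. The space $H(\Sigma)$ has the basis $b(1),b(-1)$, so we have to show that $e(1)$ and $e(-1)$ are linearly independent. They are distinct, and both are linear images of the vector $e(*)\in V(\{*\})$. Hence $e(*)\ne0$. If $\beta e(1)+\gamma e(-1)=0$, then mapping $\Sigma$ to $\{*\}$ gives $\beta+\gamma=0$. So $\beta(e(1)-e(-1))=0$, and $\beta=\gamma=0$.

Now let $\theta_X(\phi)=0$, and let $z:X\to\Sigma$ preserve the base point. By naturality $\theta_\Sigma(H(z)\phi)=0$, so $H(z)\phi=0$. Therefore $\phi(z)=(H(z)\phi)(\id_\Sigma)=0$. For every $z\in\Sigma^X$, either $z$ or $-z$ preserves the base point. As $\phi$ is odd, $\phi=0$.~$\dashv$

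\medskip
Hence $\dim V(X)\ge\dim H(X)=2^{|X|-1}$.
\end{proof}

We close with a remark on the functor $U$. An embedding scheme with $U=U_0$ gives a vector embedding over $V$. Since $n<2^{n-1}$ for $n\ge3$, no choice of $E$, $\lambda$ and $\kappa$ completes the free and forgetful functors of \cite[Example~3.7]{Mas} to an embedding scheme for $F_*$. The free functor does occur in a scheme for $F_*$, by the proof of Theorem~\ref{thm.main}, but there $U(W)$ is the free Boolean algebra on the set $W$. We do not know whether $U=U_0$ can be achieved for every finitary noncontextual functor by enlarging $V$.

\end{document}
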